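# Declaring Dependence of Every Order: Rényi Mutual Information in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of pairs from $[n]^2$ defines a joint distribution. Indyk and McGregor showed that its mutual information can be approximated additively in one pass and polylogarithmic space. We ask what happens to the mutual information of order $\alpha$, i.e., the Rényi divergence between the joint distribution and the product of its marginals. For every fixed $\alpha\in[0,\infty]$, constant additive error, and streams of polynomial length (of degree depending on $\alpha$), we determine the one-pass space up to polylogarithmic factors. It is $n^{2(1-\alpha)^2}$ for $\alpha\le 1/2$, $\sqrt n$ for $1/2\le\alpha<1$, $n^{\alpha/2}$ for $1<\alpha\le2$, and $n^2$ for $\alpha>2$. Thus Shannon's order $\alpha=1$ is an isolated easy case. We also characterize the convex functions $f:[0,\infty)\to\mathbb R$ whose $f$-information has a one-pass $\epsilon$-additive approximation in space polynomial in $1/\epsilon$ and $\log(nm)$, where $m$ is the stream length. Each such measure is a multiple of the mutual information plus a bounded term.

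## 1 Introduction

Indyk and McGregor [11] initiated the study of dependence in data streams. Given a stream of $m$ pairs from $[n]^2$, let $r_{ij}$ be the fraction equal to $(i,j)$, let $p$ and $q$ be the marginals of $r$, and let $s_{ij}=p_iq_j$. They approximated three measures of how far $r$ is from $s$: the $\ell_2$ distance, the $\ell_1$ distance, and the mutual information. Later work has concentrated on the first two.

The third is the most surprising. The mutual information is the average of $\ln(r_{ij}/p_iq_j)$ over the elements of the stream. Averages over stream elements are usually estimated by sampling. Here, by the time $(i,j)$ is sampled, most of the elements that determine $p_i$ and $q_j$ may have gone by. The algorithm of [11] avoids this difficulty through the identity $I(X;Y)=H(X)+H(Y)-H(X,Y)$. Is the identity merely convenient, or does the problem become hard as soon as the identity is lost?

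**Dependence of Order $\alpha$:** The standard way to vary the mutual information is to replace the Kullback-Leibler divergence by a Rényi divergence. Define
$$F_\alpha=\sum_{i,j:\,r_{ij}>0} r_{ij}^{\alpha}\,(p_iq_j)^{1-\alpha},\qquad I_\alpha=\frac{\ln F_\alpha}{\alpha-1}.$$
The limit $I_1$ is the mutual information, and $I_\infty=\ln\max_{i,j} r_{ij}/s_{ij}$ is the largest pointwise mutual information. The quantity $F_{1/2}$ is the Bhattacharyya coefficient of $r$ and $s$, and $m(F_2-1)$ is Pearson's $\chi^2$ statistic. For $\alpha\ne1$, approximating $I_\alpha$ additively is the same as approximating $F_\alpha$ multiplicatively. The $F_\alpha$ are therefore analogues, for dependence, of the frequency moments [1].

More generally, a convex function $f$ defines the *$f$-information* $I_f=\sum_{s_{ij}>0} s_{ij}f(r_{ij}/s_{ij})$. This family contains both the $\ell_1$ distance and the mutual information.

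**Our Results and Techniques:** Rényi *entropy* can be approximated in polylogarithmic space for all orders in $(0,2]$, and orders close to 1 are even used to approximate Shannon entropy [10]. Rényi mutual information behaves very differently. Let
$$\theta(\alpha)=\begin{cases}2(1-\alpha)^2 & 0\le\alpha\le 1/2,\\ 1/2 & 1/2\le\alpha<1,\\ 0&\alpha=1,\\ \alpha/2 & 1<\alpha\le 2,\\ 2&2<\alpha\le\infty.\end{cases}$$
We prove the following, with $\alpha$ and $f$ fixed.

1. There is a one-pass, $\tilde O(\epsilon^{-4}n^{\theta(\alpha)}\log\delta^{-1})$-space, $\epsilon$-additive approximation of $I_\alpha$ that succeeds with probability $1-\delta$. The case $\alpha=1$ is from [11], and the cases with $\theta=2$ are trivial.

2. For $\alpha\neq1$, any one-pass algorithm with any constant additive error needs $\Omega(n^{\theta(\alpha)})$ space. The hard streams have length $O(n)$ for $1/2\le\alpha\le2$, $O(n^{9/4})$ for $\alpha<1/2$, and $n^{O(1+1/(\alpha-2))}$ for $\alpha>2$.

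3. With two passes, $\tilde O(\epsilon^{-2}n^{|\alpha-1|}\log\delta^{-1})$ space suffices for $\alpha\in[0,2]$. So the discontinuity at $\alpha=1$ is specific to one pass.

4. For convex $f:[0,\infty)\to\mathbb R$, the measure $I_f$ has a one-pass $\epsilon$-additive approximation in $\mathrm{poly}(\epsilon^{-1},\log(nm))$ space if and only if, for some $c_0,c_1$ and $\kappa>0$,
$$f(t)=f(0)+O(t^\kappa)\ \text{ as }t\to0,\qquad f(t)=c_1t\ln t+c_0t+O(t^{1-\kappa})\ \text{ as }t\to\infty. \tag{1.1}$$

Our algorithm samples rows, columns and cells of $r$ at three separate rates, and sketches what survives. The main difficulty is that $F_\alpha$ may be carried by a polynomially small fraction of the stream. The relevant cells can be hidden among others of the same frequency, from which they differ only in their marginals. We show that the rows and cells that do the hiding must themselves contribute to $F_\alpha$. This limits their number, and the limits match our lower bounds.

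**Related Work:** The $\ell_2$ algorithm of [11] was extended to tuples by Braverman et al. [2]. The $\ell_1$ algorithm was improved to a $(1+\epsilon)$-approximation, also for tuples, by Braverman and Ostrovsky [3] and by Li, Woodruff and Yasuda [14]. Other functions of the differences $r_{ij}-s_{ij}$ are treated in [4, 14]. These results do not cover general functions of the ratios $r_{ij}/s_{ij}$. Guha, Indyk and McGregor [9] studied $f$-divergences between two distributions that are both presented in the stream, whereas our $s$ is implicit and tied to $r$. We know of no earlier streaming bounds for $I_\alpha$ with $\alpha\ne1$.

The closest algorithm to ours is that of Saxena, Singer, Sudan and Velusamy [15] for directed cuts. In $\tilde O(\sqrt n)$ space it estimates, with additive error, a smoothed histogram of the edges of a graph by the degrees and biases of their endpoints. The ideas of combining vertex and edge sampling by degree class, and of smoothing the class boundaries, appear there. An additive guarantee does not suffice for $F_\alpha$, for the reason given above. Sampling by level sets goes back to Indyk and Woodruff [12], and nested sketches appear in [7]. The use of hidden matchings for streaming lower bounds, through a graph with two copies of each vertex, follows Verbin and Yu [16].

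## 2 Preliminaries

**Notation:** We view $r$ as a matrix and speak of its rows, columns and cells. Let $t_{ij}=r_{ij}^\alpha s_{ij}^{1-\alpha}$ if $r_{ij}>0$ and $t_{ij}=0$ otherwise, so that $F_\alpha=\sum t_{ij}$. An $(\epsilon,\delta)$-additive approximation has error at most $\epsilon$ with probability at least $1-\delta$.

We write $a\lesssim b$ for $a=O(b)$, with constants that may depend on $\alpha$ or $f$. The notation $\tilde O$ hides factors polylogarithmic in $nm/\epsilon$. A polynomial upper bound on $m$ is known in advance. Space is measured in bits, and we do not charge for evaluating $f$.

**Classes:** Let $\psi(v)=\max\{0,1-|\log_2v|\}$ for $v>0$ and $\psi(v)=0$ otherwise. This function is Lipschitz, vanishes outside $(1/2,2)$, and satisfies $\sum_{a\in\mathbb Z}\psi(2^av)=1$ for $v>0$.

A *class* is a triple $(w,P,Q)$ of powers of two in $[1/(2m),1]$ with $w\le4\min\{P,Q\}$. There are $O(\log^3m)$ classes. The *weight* of a class is the function
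$$\Psi(v_1,v_2,v_3)=\psi(v_1/w)\,\psi(v_2/P)\,\psi(v_3/Q).$$
For a nonempty cell we have $1/m\le r_{ij}\le\min\{p_i,q_j\}$, so the weights $\Psi(r_{ij},p_i,q_j)$ sum to 1 over the classes.

**Lower-Bounds:** A one-pass algorithm yields a one-way protocol in which Alice sends the memory state reached on her part of the stream. She can also send the length of her part in $O(\log m)$ bits. We use two problems, both with error probability $1/3$.

- `Index`. Alice has $N$ bits and Bob must output one of his choice. This needs $\Omega(N)$ bits of communication [13].
- `Matching`$(N,\ell)$, for $1\le \ell\le N/4$. Alice has $\omega\in\{0,1\}^N$. Bob has $\ell$ disjoint pairs $(u,v)$ from $[N]$, each labeled with $\omega_u\oplus\omega_v\oplus b$ for one common bit $b$, which he must output. This needs $\Omega(N/\sqrt\ell)$ bits, with an absolute constant [8, Theorem 2].

## 3 Approximating Rényi Mutual Information

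We first show how to estimate a sum over one class, given a few inequalities. We then verify the inequalities on each side of $\alpha=1$, and finally prove matching lower bounds.

### 3.1 Sketching a Class

The sketch is given in Fig. 1. It is linear in the counts and uses $\tilde O(S)$ space, including its random seeds.

> **Algorithm: Sketch with rates $\rho,\sigma,\pi\le1$ and size $S$, all powers of two**
>
> 1. Let $k$ be a sufficiently large multiple of $\log n$. Independently choose $x,y\in\{0,1\}^n$ and $z\in\{0,1\}^{n\times n}$, each $k$-wise independent, with entries of mean $\rho,\sigma,\pi$ respectively. Let $\xi_{ij}=x_iy_jz_{ij}$.
> 2. Keep Count-Sketches [5] of the vectors $(x_ip_i)$ and $(y_jq_j)$, each with $k$ tables of $S$ counters.
> 3. For each $B\in\{1,2,4,\dots,S\}$, keep $k$ Count-Min tables [6] of shape $B\times(S/B)$. Each has its own pairwise independent hash functions $h:[n]\to[B]$ and $g:[n]^2\to[S/B]$. An element $(i,j)$ adds $\xi_{ij}$ to the counter $(h(i),g(i,j))$.
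> 4. At the end, divide all counters by $m$. Let $\hat p_i,\hat q_j$ be the Count-Sketch estimates. Let $\hat r_{ij}$ be the smallest counter of $(i,j)$ over all tables of Step 3.
> 5. Given a function $\Phi$, return $\displaystyle\Upsilon=\frac1{\rho\sigma\pi}\sum_{i,j}\xi_{ij}\,\Phi(\hat r_{ij},\hat p_i,\hat q_j)$.

Figure 1: Single-Pass Estimation of a Class

Fix a class $(w,P,Q)$ and an accuracy $\eta\le1/8$. The following quantities measure the noise at the scale of the class:
$$M_1=\sum_i\min\{1,p_i/P\}^2,\qquad M_2=\sum_j\min\{1,q_j/Q\}^2,\qquad M'=\sum_i\min\{1,p_i/P\},$$
$$u_{ij}=\min\{1,r_{ij}/w\},\qquad U=\sum_{i,j}u_{ij}.$$

**Lemma 3.1.** *Let $G=\min\{\rho\sigma\pi U,\ (1+\rho M')(1+\sigma\pi P/w)\}$. Suppose that*
$$S\ge C\big(\eta^{-2}(\rho M_1+\sigma M_2)+\eta^{-1}kG\big)$$
*for a sufficiently large constant $C$. Then with probability at least $9/10$, all of the following hold:*

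- *$|\hat p_i-p_i|\le\eta P$ whenever $x_i=1$;*
- *$|\hat q_j-q_j|\le\eta Q$ whenever $y_j=1$;*
- *$|\hat r_{ij}-r_{ij}|\le\eta w$ whenever $\xi_{ij}=1$ and $p_i\le4P$.*

*Proof.* By Markov's inequality, $A=\sum_ix_i\min\{1,p_i/P\}^2$ is at most $100\rho M_1$ with probability $0.99$. In one Count-Sketch table, row $i$ collides with another sampled row of mass above $P$ with probability at most $A/S$. The signed contribution of the remaining rows has second moment at most $P^2A/S$. So the table errs by more than $\eta P$ with probability at most $2A/(\eta^2S)\le1/4$. The median of $k$ tables is then accurate for all sampled rows with probability $0.99$. The columns are symmetric.

A counter in Step 3 never underestimates a sampled cell. It overestimates by more than $\eta w$ only if the values $u_{i'j'}$ of the other sampled cells in that counter sum to more than $\eta$. We show that, with probability $0.97$ over $x,y,z$, there is a $B$ for which each relevant cell suffers this in a given table with probability at most $1/2$. Taking the minimum over $k$ tables and a union bound then proves the lemma.

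If $G=\rho\sigma\pi U$, take $B=1$. With probability $0.99$ we have $\sum\xi_{ij}u_{ij}\le100G$. A table then fails with probability at most $100G/(\eta S)\le1/2$.

Otherwise $G=\nu(1+\lambda)$, where $\nu=1+\rho M'$ and $\lambda=\sigma\pi P/w$. Take $B\in[400\nu,800\nu)$. With probability $0.98$, at most $100\nu$ sampled rows have mass above $P$, and
$$V=\sum_{i:\,p_i\le P}\ \sum_j\xi_{ij}u_{ij}\le100\nu\lambda.$$
If $p_i\le4P$, then $V_i=\sum_jy_jz_{ij}u_{ij}$ is a sum of $k$-wise independent variables in $[0,1]$, with total mean at most $4\lambda$. Expand $E[V_i^k]$ one index at a time. A new index contributes a factor of at most $4\lambda$, and a repeated index contributes at most $k$. Hence $E[V_i^k]\le(4\lambda+k)^k$. It follows that $V_i\le2(4\lambda+k)$ for all such $i$, with probability at least $1-n2^{-k}\ge0.99$.

Given these events, a table fails on a cell of row $i$ with probability at most
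$$\frac{100\nu}{B}+\frac{V}{\eta S}+\frac{V_iB}{\eta S}\le\frac14+O\Big(\frac{kG}{\eta S}\Big)\le\frac12.$$
The three terms account for other rows of mass above $P$, other rows of mass at most $P$, and row $i$ itself. ∎

Call $\Phi:\mathbb R^3\to\mathbb R$ *$\tau$-smooth* if it vanishes outside $(w/2,2w)\times(P/2,2P)\times(Q/2,2Q)$ and
$$|\Phi(v)-\Phi(v')|\le\tau\big(|v_1-v_1'|/w+|v_2-v_2'|/P+|v_3-v_3'|/Q\big).$$
Such a function satisfies $|\Phi|\le\tau$. Let $\mathcal E$ be the set of cells with $(r_{ij},p_i,q_j)\in[w/4,4w]\times[P/4,4P]\times[Q/4,4Q]$. Let $\Delta_1$ and $\Delta_2$ be the largest numbers of cells of $\mathcal E$ in one row and in one column, respectively.

**Lemma 3.2.** *Let $\Phi$ be $\tau$-smooth. Suppose that $Z>0$, $R\ge1$, $N_1\ge M_1$ and $N_2\ge M_2$ satisfy:*

1. *$\tau|\mathcal E|\lesssim Z$;*
2. *$\tau N_1N_2\lesssim R^2Z$;*
3. *$\tau\Delta_1N_1\lesssim RZ$ and $\tau\Delta_2N_2\lesssim RZ$;*
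4. *either (a) $U\lesssim1+RZ/(\eta\tau)$, or (b) $N_1\ge M'$ and $\tau N_1P/w\lesssim RZ$.*

*Choose the following rates in order, rounding each up to a power of two:*
$$\rho=\min\Big\{1,\frac R{\eta^2N_1}\Big\},\qquad\sigma=\min\Big\{1,\frac R{\eta^2N_2}\Big\},\qquad\pi=\min\Big\{1,\frac\tau{\eta^2Z\rho\sigma}\Big\}.$$
*If $S$ is at least a sufficiently large multiple of $kR/\eta^4$, then with probability at least $3/4$,*
$$\Big|\Upsilon-\sum_{i,j}\Phi(r_{ij},p_i,q_j)\Big|\lesssim\eta Z.$$

*Proof.* We first check that Lemma 3.1 applies. We have $\rho N_1,\sigma N_2\le2R/\eta^2$ and $\rho\sigma\pi\le2\tau/(\eta^2Z)$. In case (a), $G\le\rho\sigma\pi U\lesssim R/\eta^3$. In case (b), $N_1\ge M'\ge1$, so $\rho N_1\ge1$ and
$$G\le2\rho N_1+2\rho\sigma\pi N_1P/w\lesssim R/\eta^2.$$

Let $\Upsilon^*$ be defined like $\Upsilon$ but with the exact values $r_{ij},p_i,q_j$. Its mean is the desired sum. Suppose the conclusions of Lemma 3.1 hold. A sampled cell outside $\mathcal E$ then contributes zero to both $\Upsilon$ and $\Upsilon^*$. Indeed, if $p_i$ or $q_j$ is out of range then its estimate makes $\Phi$ vanish, and otherwise $\hat r_{ij}$ is accurate and makes $\Phi$ vanish. Therefore
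$$|\Upsilon-\Upsilon^*|\le\frac{3\eta\tau}{\rho\sigma\pi}\sum_{(i,j)\in \mathcal E}\xi_{ij}.$$
The right side has mean $3\eta\tau|\mathcal E|$, so it is $O(\eta Z)$ with probability $0.95$.

It remains to bound the variance of $\Upsilon^*$. The variables $\xi_{ij}/(\rho\sigma\pi)$ of two distinct cells have covariance $1/\rho-1$ if the cells share a row, $1/\sigma-1$ if they share a column, and $0$ otherwise. Hence
$$\mathrm{Var}[\Upsilon^*]\le\tau|\mathcal E|\left[\tau\Big(\frac1{\rho\sigma\pi}-1\Big)+\tau\Delta_1\Big(\frac1\rho-1\Big)+\tau\Delta_2\Big(\frac1\sigma-1\Big)\right].$$
We may assume $\mathcal E\ne\emptyset$. The second term in the bracket is zero if $\rho=1$, and is $O(\eta^2Z)$ by condition 3 otherwise. The same holds for the third. For the first term there are three cases:

- If $\pi<1$, it is at most $\eta^2Z$ by the choice of $\pi$.
- If $\pi=1$ and $\rho,\sigma<1$, it is $O(\eta^4Z)$ by condition 2.
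- If $\pi=1$ and one of $\rho,\sigma$ equals 1, it is at most one of the other two terms.

So $\mathrm{Var}[\Upsilon^*]\lesssim\eta^2Z^2$, and Chebyshev's inequality completes the proof. ∎

The rates are not known until the stream ends. In our applications $N_1$, $N_2$ and $Z/\tau$ are at most $\mathrm{poly}(nm)$, so only $O(\log^3(nm))$ triples of rates can occur. We keep a sketch for each.

### 3.2 Upper Bounds

Let $\alpha\in[0,2]\setminus\{1\}$. For each class, take
$$\Phi(v)=v_1^\alpha(v_2v_3)^{1-\alpha}\,\Psi(v),$$
understood as zero where $\Psi$ vanishes. This function is $\tau$-smooth with $\tau=\Theta(w^\alpha(PQ)^{1-\alpha})$, and the class sums add up to $F_\alpha$.

Assume for now that we know some $Z\ge F_\alpha$. Every cell of $\mathcal E$ has $t_{ij}\gtrsim\tau$. This gives condition 1, and also
$$\tau\Delta_1\lesssim\max_{i:\,p_i\le4P}\ \sum_jt_{ij}, \tag{3.1}$$
where an empty maximum is zero. Condition 3 for columns follows by symmetry in both lemmas below. We repeatedly bound the minimum of two numbers by a weighted geometric mean.

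**Lemma 3.3.** *Let $\alpha=1+\beta$ with $0<\beta\le1$. Then $1\le F_\alpha\le n^\beta$. For every class, the conditions of Lemma 3.2 hold with $R=n^{\alpha/2}$, $N_1=\min\{n,1/P\}$ and $N_2=\min\{n,1/Q\}$.*

*Proof.* Jensen's inequality gives $F_\alpha\ge1$, so $Z\ge1$. Since $r_{ij}\le q_j$, in a nonempty row we have
$$t_{ij}\le r_{ij}\,p_i^{-\beta}\qquad\text{and}\qquad\sum_jt_{ij}\le p_i^{1-\beta}. \tag{3.2}$$
Summing over the rows gives $F_\alpha\le n^\beta$. Clearly $N_1\ge M'\ge M_1$ and $N_2\ge M_2$.

Since $w\lesssim\sqrt{PQ}$, we have $\tau\lesssim(PQ)^{(1-\beta)/2}$. Also $N_1\le n^{(1+\beta)/2}P^{-(1-\beta)/2}$, and likewise for $N_2$. Thus $\tau N_1N_2\lesssim n^{1+\beta}=R^2$, which gives condition 2.

By (3.1) and (3.2), $\tau\Delta_1\lesssim P^{1-\beta}$. Also $\tau P/w\lesssim(w/Q)^\beta P^{1-\beta}\lesssim P^{1-\beta}$. Conditions 3 and 4(b) follow because $P^{1-\beta}N_1\le n^\beta\le R$. ∎

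For $\alpha<1$, the important cells are those whose row and column are heavy. They may be hidden among many cells whose rows and columns are light. The next lemma bounds the number of such cells.

**Lemma 3.4.** *Let $\alpha=1-\gamma$ with $0<\gamma\le1$. Then $F_\alpha\ge w^{1+\gamma}\,U^{1+2\gamma}\,n^{-2\gamma}$.*

*Proof.* Let $u_{i\cdot}$ and $u_{\cdot j}$ be the row and column sums of $(u_{ij})$. We have $r_{ij}\ge wu_{ij}$, $p_i\ge wu_{i\cdot}$, $q_j\ge wu_{\cdot j}$ and $u_{ij}\le1$. Hence
$$F_\alpha\ge w^{1+\gamma}\sum_{i,j}u_{ij}\,(u_{i\cdot}u_{\cdot j})^\gamma.$$
Draw $(i,j)$ with probability $u_{ij}/U$. The entropy of $i$ is at most $\ln n$, so $E[\ln u_{i\cdot}]\ge\ln(U/n)$. The same holds for $j$. By Jensen's inequality, $E[(u_{i\cdot}u_{\cdot j})^\gamma]\ge(U/n)^{2\gamma}$. ∎

**Lemma 3.5.** *Let $\alpha=1-\gamma$ with $0<\gamma\le1$. Then $n^{-\gamma}\le F_\alpha\le1$. A class with $w^\alpha Z\le\eta PQ$ has sum $O(\eta Z)$. For every other class, the conditions of Lemma 3.2 hold with*
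$$R=n^{\max\{1/2,\,2\gamma^2\}},\qquad N_1=\min\{n,Z/P^{1+\gamma}\},\qquad N_2=\min\{n,Z/Q^{1+\gamma}\}.$$

*Proof.* Using $q_j\ge r_{ij}$ on the left and Hölder's inequality on the right,
$$p_i^{1+\gamma}\le\sum_jt_{ij}\le p_i. \tag{3.3}$$
So $n^{-\gamma}\le\sum_ip_i^{1+\gamma}\le F_\alpha\le1$. Since $\min\{1,v\}^2\le v^{1+\gamma}$, this also gives $M_1\le N_1$. Similarly $M_2\le N_2$.

At most $16M_1$ rows and $16M_2$ columns meet $\mathcal E$. The class sum is therefore $O(\tau N_1N_2)=O(w^\alpha Z^2/(PQ))$. This proves the claim about classes with $w^\alpha Z\le\eta PQ$. From now on assume $PQ<w^\alpha Z/\eta$.

Since $w\lesssim\sqrt{PQ}$, we have $\tau\lesssim(PQ)^{(1+\gamma)/2}$. Also $N_1\le\sqrt{nZ}\,P^{-(1+\gamma)/2}$, and likewise for $N_2$. Thus $\tau N_1N_2\lesssim nZ$, which gives condition 2.

By (3.1) and (3.3), $\tau\Delta_1\lesssim P$. Also $PN_1\le n^{\gamma/(1+\gamma)}Z^{1/(1+\gamma)}$. As $Z\ge n^{-\gamma}$,
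$$\tau\Delta_1N_1/Z\lesssim(n/Z)^{\gamma/(1+\gamma)}\le n^\gamma\le R,$$
which gives condition 3.

Condition 4(a) is immediate if $U\le1$, so let $1\le U\le n^2$. Our assumption on $PQ$ gives $\tau/Z\lesssim\eta^{-\gamma}(w^{1+\gamma}/Z)^\alpha$. By Lemma 3.4,
$$\frac{\eta\,\tau U}{Z}\lesssim U\Big(\frac{n^{2\gamma}}{U^{1+2\gamma}}\Big)^{\alpha}=U^{\gamma(1-2\alpha)}\,n^{2\alpha\gamma}.$$
If $\alpha\ge1/2$, the right side is largest at $U=1$, where it equals $n^{2\alpha\gamma}\le\sqrt n$. If $\alpha\le1/2$, it is largest at $U=n^2$, where it equals $n^{2\gamma^2}$. ∎

**Theorem 3.1.** *For every fixed $\alpha\in[0,\infty]$ and all $\epsilon,\delta\in(0,1/2)$, there is a single-pass $(\epsilon,\delta)$-additive approximation of $I_\alpha$ in $\tilde O(\epsilon^{-4}n^{\theta(\alpha)}\log\delta^{-1})$ space.*

*Proof.* For $\alpha>2$ store all the counts. For $\alpha=1$, an $\tilde O(\epsilon^{-2}\log\delta^{-1})$-space algorithm is given in [11, Lemma 3.4]. In the remaining cases it suffices, after rescaling $\epsilon$, to approximate $F_\alpha$ within a factor $1\pm\epsilon$.

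Let $\eta$ be a sufficiently small multiple of $\epsilon/\log^3(nm)$. For each triple of rates keep $O(\log(nm/\delta))$ independent sketches with $S=\Theta(kn^{\theta(\alpha)}/\eta^4)$.

Given a guess $Z$, estimate each class by the median of its values $\Upsilon$. When $\alpha<1$, use the estimate 0 for classes with $w^\alpha Z\le\eta PQ$. Let $\hat F(Z)$ be the sum of the estimates. By Lemmas 3.2, 3.3 and 3.5, with probability $1-\delta$ we have $|\hat F(Z)-F_\alpha|\le\epsilon Z/12$ for all of the $O(\log n)$ powers of two $Z\in[F_\alpha,2n]$.

Start with $Z\in[n,2n)$, so that $Z\ge F_\alpha$, and halve $Z$ until $\hat F(Z)\ge Z/3$. If we do not stop at $Z$, then $F_\alpha<Z/2$, so the next guess is also valid. When we stop, $F_\alpha\ge Z/4$, so the error is at most $\epsilon F_\alpha$. ∎

For $\alpha\ne1$ the algorithm also tolerates deletions, provided the final counts are nonnegative.

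**Other Algorithms:** A second pass allows us to sample a cell first and measure it afterwards.

**Theorem 3.2.** *For every fixed $\alpha\in[0,2]$ and all $\epsilon,\delta\in(0,1/2)$, there is a two-pass $(\epsilon,\delta)$-additive approximation of $I_\alpha$ in $\tilde O(\epsilon^{-2}n^{|\alpha-1|}\log\delta^{-1})$ space.*

*Proof.* Assume $\alpha\ne1$. In the first pass, use reservoir sampling to draw a cell $(i,j)$ with probability $\mu_{ij}$, specified below. In the second pass, compute $r_{ij},p_i,q_j$ exactly. Then $t_{ij}/\mu_{ij}$ has mean $F_\alpha$.

For $\alpha<1$ take $\mu=(r+s)/2$. The estimate lies in $[0,2]$, and $F_\alpha\ge n^{\alpha-1}$.

For $\alpha=1+\beta$, with probability $1/2$ take a random stream element. Otherwise take a uniformly random row and a random element in it, estimating 0 if the row is empty. Then $\mu_{ij}=r_{ij}(p_i+1/n)/(2p_i)$. By (3.2) and the inequality $p_i^{1-\beta}\le n^\beta(p_i+1/n)$, the estimate lies in $[0,2n^\beta]$, while $F_\alpha\ge1$.

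In both cases, the Chernoff bound shows that $O(\epsilon^{-2}n^{|\alpha-1|}\log\delta^{-1})$ independent samples suffice. ∎

### 3.3 Lower Bounds

Here it is easier to work with counts. Let $A_{ij}=mr_{ij}$, with row sums $d_i$ and column sums $e_j$, and let
$$T=\sum_{A_{ij}>0}A_{ij}^\alpha(d_ie_j)^{1-\alpha}=m^{2-\alpha}F_\alpha.$$
A constant additive error for $I_\alpha$ gives a constant-factor approximation of $T$. So it suffices to make the two possible answers differ in $T$ by an arbitrarily large constant factor. Throughout, $L$ is a large constant integer.

To *load* a row by $W$, we pair it $W$ times with a new column that is used nowhere else. Columns are loaded in the same way.

Given an instance of `Matching`$(N,\ell)$, create a row and a column for each $(v,a)\in[N]\times\{0,1\}$. Call them *heavy* if $a=\omega_v$ and *light* otherwise. For each of Bob's pairs $(u,v)$ with label $c$, and each $a\in\{0,1\}$, call the cell in row $(u,a)$ and column $(v,a\oplus c)$ a *link*.

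Alice knows which rows and columns are heavy, and Bob knows the $2\ell$ links. No two links share a row or a column. If $b=0$, then $\ell$ links join heavy to heavy and $\ell$ join light to light. If $b=1$, every link has one heavy end and one light end.

**Theorem 3.3.** *Fix $\alpha\in[0,\infty]\setminus\{1\}$ and any constant $\epsilon>0$. A single-pass $(\epsilon,1/3)$-additive approximation of $I_\alpha$ requires $\Omega(n^{\theta(\alpha)})$ space. This holds on streams of length $O(n)$ if $1/2\le\alpha\le2$, of length $O(n^{9/4})$ if $\alpha<1/2$, and of length $n^{O(1+1/(\alpha-2))}$ if $\alpha>2$.*

*Proof.* *Case 1: $\alpha=1+\beta$ with $0<\beta\le1$.* Use `Matching` with $\ell=\lceil LN^{1-\beta}\rceil$, and add $L$ extra rows and $L$ extra columns. Alice pairs every heavy row once with every extra column, and every heavy column once with every extra row. Bob inserts each link once.

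If $b=0$, the light links alone give $T\ge\ell$. Suppose $b=1$. Each link has $d_ie_j\ge L$, and each of Alice's $2NL$ cells has $d_ie_j\ge NL$. So
$$T\le2\ell L^{-\beta}+2(NL)^{1-\beta}\le4\ell L^{-\beta}.$$
Since $n=2N+L$, the space is $\Omega(N/\sqrt\ell)=\Omega(n^{\alpha/2})$.

*Case 2: $\alpha=1-\gamma$ with $0<\gamma\le1/2$.* Use `Matching` with $N=4\ell$, and replace each row and column by $D=\lceil L^{1/\gamma}\rceil$ copies. Alice loads each heavy copy by $LD$. For each link, Bob inserts all $D^2$ corresponding cells once.

If $b=0$, the heavy links give $T\ge\ell D^{2+2\gamma}L^{2\gamma}$. If $b=1$, Bob's cells contribute at most $4\ell D^{2+2\gamma}L^\gamma$. Alice's $2ND$ cells contribute at most
$$4ND(LD)^{1+\gamma}\le16\ell D^{2+2\gamma}L^\gamma.$$
The gap is a factor $L^\gamma/20$. Since $n=\Theta(N)$, the space is $\Omega(\sqrt n)$.

*Case 3: $\alpha=1-\gamma$ with $1/2<\gamma\le1$.* Let $N=\lfloor n/2\rfloor$, $H=\lceil LN^{1-\gamma^2}\rceil$ and $W=\lceil N^{1+\gamma}\rceil$. Arrange an `Index` instance with $\lfloor N/H\rfloor^2=\Omega(n^{2\gamma^2})$ bits as a grid of $H\times H$ blocks in $[N]^2$. Alice inserts, once each, all cells of the blocks whose bit is 1. Bob loads the $H$ rows and $H$ columns of his block by $W$. The stream has length $O(n^{2+\gamma-\gamma^2})=O(n^{9/4})$.

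Put $J=HW^\gamma\ge LN^{1+\gamma}$. If Bob's bit is 1, his block gives $T\ge J^2$. If it is 0, there are three kinds of nonempty cell:

- Bob's $2H$ cells contribute at most $4HW^{1+\gamma}\le8JN^{1+\gamma}$.
- Alice's cells in a loaded row or column contribute at most $2HN(2WN)^\gamma\le4JN^{1+\gamma}$.
- Her other cells contribute at most $N^{2+2\gamma}$.

Hence $T\le13J^2/L$.

*Case 4: $\alpha>2$.* Arrange an `Index` instance as an $(n-1)\times(n-1)$ matrix, and let Alice insert each cell whose bit is 1. To query $(a,b)$, Bob inserts $W$ copies of $(i,n)$ for each $i\in[n-1]\setminus\{a\}$, and $W$ copies of $(n,j)$ for each $j\in[n-1]\setminus\{b\}$.

If the bit is 1, the cell $(a,b)$ gives $T\ge n^{2-2\alpha}$. If it is 0, each of Alice's cells contributes at most $W^{1-\alpha}$ and each of Bob's at most $W^{2-\alpha}$. So $T\le n^2W^{2-\alpha}$. Taking $W=\lceil n^{(2\alpha+1)/(\alpha-2)}\rceil$ gives a gap of $n$.

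For $\alpha=\infty$ take $W=n^3$. Then $\max A_{ij}/(d_ie_j)$ is at least $n^{-2}$ if the bit is 1, and at most $n^{-3}$ otherwise. ∎

The stream in Case 1 has no repeated pair, so it is the edge list of a simple bipartite graph. At $\alpha=3/2$, the quantity $T$ is the Randić index $\sum_{uv}(\deg u\cdot\deg v)^{-1/2}$ of this graph, where the sum is over edges. Conversely, Theorem 3.1 applies to any simple graph if each edge is inserted in both directions. So a constant-factor approximation of the Randić index in one pass takes $\tilde\Theta(n^{3/4})$ space.

## 4 Characterizing the Easy Measures

Call $f$ *streamable* if $I_f$ has a single-pass $(\epsilon,1/3)$-additive approximation in $\mathrm{poly}(\epsilon^{-1},\log(nm))$ space. Let $\varphi(t)=(f(t)-f(0))/t$ for $t>0$. If $f$ is convex then $\varphi$ is nondecreasing, and
$$I_f=f(0)+\sum_{r_{ij}>0}r_{ij}\,\varphi(r_{ij}/s_{ij}). \tag{4.1}$$
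We will see that the links of Section 3.3 measure a second difference of $\varphi$ on a logarithmic scale. The next lemma says that if these differences are small, then $\varphi$ is close to a logarithm. Its proof is in the spirit of the classical argument that a monotone additive function is a multiple of the logarithm.

**Lemma 4.1.** *Let $\varphi$ be nondecreasing and $0<\kappa\le1$. Suppose that*
$$\varphi(\lambda^2a)-2\varphi(\lambda a)+\varphi(a)=O(a^{-\kappa})$$
*for $\lambda\in\{2,3\}$ and all integers $a\ge1$. Then $\varphi(t)=c_1\ln t+c_0+O(t^{-\kappa})$ as $t\to\infty$, for some $c_0,c_1$.*

*Proof.* Fix $\lambda$ and $a$, and let $D_k=\varphi(\lambda^{k+1}a)-\varphi(\lambda^ka)$. Then $D_{k+1}-D_k=O((\lambda^ka)^{-\kappa})$. So $D_k$ has a limit $D$, and $D_k-D=O((\lambda^ka)^{-\kappa})$. By monotonicity, $\varphi(t)/\ln t\to D/\ln\lambda$. Hence $c_1=D/\ln\lambda\ge0$ depends on neither $\lambda$ nor $a$.

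Let $\chi(t)=\varphi(t)-c_1\ln t$. The increments of the sequence $\chi(\lambda^ka)$ are $D_k-D$. The sequence therefore has a limit $B_\lambda(a)$, and $\chi(a)=B_\lambda(a)+O(a^{-\kappa})$.

Take any positive integers $a,a'$ and any $\zeta>0$. Since $\ln2/\ln3$ is irrational, there are arbitrarily large $k,k'$ with $1\le2^ka/(3^{k'}a')\le e^\zeta$. Monotonicity gives $B_2(a)\ge B_3(a')-c_1\zeta$. Letting $\zeta\to0$, and then exchanging the roles of 2 and 3, we get $B_2(a)=B_3(a')$. So all the limits equal one constant $c_0$.

This proves the claim at the integers, and monotonicity extends it to real $t$. ∎

**Theorem 4.1.** *A convex function $f:[0,\infty)\to\mathbb R$ is streamable if and only if it satisfies (1.1) for some $c_0,c_1\in\mathbb R$ and $\kappa>0$.*

*Proof.* *Sufficiency.* We may assume $\kappa<1$. Let $f_1(t)=f(t)-f(0)-c_1t\ln t-c_0t$. Then $f_1(t)=O(t^\kappa)$ for $t\le1$, $f_1(t)=O(t^{1-\kappa})$ for $t\ge1$, and
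$$I_f=f(0)+c_0+c_1I_1+\sum_{r_{ij}>0}s_{ij}f_1(r_{ij}/s_{ij}).$$
The last sum is bounded by a constant, since $|f_1(t)|\lesssim1+t$. We approximate $I_1$ by [11, Lemma 3.4], and split the sum into classes using $\Phi(v)=v_2v_3\,f_1(v_1/(v_2v_3))\,\Psi(v)$.

Let $K\ge8$, and discard the classes with $w/(PQ)\notin[1/K,K]$. These involve only cells with $r_{ij}/s_{ij}\le8/K$ or $r_{ij}/s_{ij}\ge K/8$. Such a cell has $s_{ij}|f_1(r_{ij}/s_{ij})|\lesssim K^{-\kappa}(r_{ij}+s_{ij})$. So some $K=O(\epsilon^{-1/\kappa})$ makes the total loss at most $\epsilon/3$.

On $[1/(8K),8K]$, both the magnitude and the Lipschitz constant of $f_1$ are $K^{O(1)}$, by (1.1) and the convexity of $f$. Hence there is a $Z=K^{O(1)}$ such that, for each remaining class, $\Phi$ is $\tau$-smooth with $\tau=Zw$.

Apply Lemma 3.2 with $R=K$, $N_1=1/P$ and $N_2=1/Q$. Condition 1 holds because $|\mathcal E|\le4/w$, and condition 2 because $w\le KPQ$. Condition 3 holds because $\Delta_1\le16P/w$ and $\Delta_2\le16Q/w$. Condition 4(b) holds because $\tau N_1P/w=Z$. Take $\eta$ to be a small multiple of $\epsilon/(Z\log^3(nm))$ and use medians as before. The space is $\mathrm{poly}(\epsilon^{-1},\log(nm))$.

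*Necessity at infinity.* Suppose $f$ is streamable. Let $m$ be a large integer and $\lambda\in\{2,3\}$. Use `Matching`$(4\ell,\ell)$ with $\ell=\lfloor m/20\rfloor$. Alice loads each heavy row and column by $\lambda-1$, and Bob inserts each link once. This takes at most $18\ell$ elements. Bob pads the stream to length $m$ with copies of one cell in a new row and column. At most $m$ rows and $m$ columns are used.

Exactly $\ell$ heavy rows and $\ell$ heavy columns contain a link. So the contribution to (4.1) of the cells other than links does not depend on the inputs. The links contribute $(\ell/m)(\varphi(m)+\varphi(m/\lambda^2))$ if $b=0$, and $(2\ell/m)\varphi(m/\lambda)$ if $b=1$. Let
$$\Gamma=|\varphi(m)-2\varphi(m/\lambda)+\varphi(m/\lambda^2)|.$$
If $\Gamma>0$, an approximation with error $\epsilon=\min\{1,\Gamma\}/100$ reveals $b$. Then $\mathrm{poly}(\epsilon^{-1},\log m)=\Omega(\sqrt m)$, which forces $\Gamma=O(m^{-\kappa})$ for some $\kappa\in(0,1]$. Taking $m=\lambda^2a$ and applying Lemma 4.1 gives the second half of (1.1).

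*Necessity at zero.* Let $W$ be a large integer and $N=\lfloor W^{1/4}\rfloor$. Alice inserts the 1-cells of an $N\times N$ `Index` instance. To query $(a,b)$, Bob loads row $a$ and column $b$ by $W$. Thus $m=2W+O(N^2)$. By convexity, $f$ is bounded on $[0,1]$, is $O(1/t)$-Lipschitz on $[t,1]$, and is Lipschitz near 2. We evaluate (4.1) in three parts.

- Each of Bob's two cells has $r_{ij}=1/2+O(N^2/W)$ and $r_{ij}/s_{ij}=2+O(N^2/W)$. Together they contribute $\varphi(2)+O(N^2/W)$.
- Each of Alice's cells other than $(a,b)$ has $1/N\le r_{ij}/s_{ij}\le m$. On this range $|\varphi|=O(N+\log m)=O(N)$, by monotonicity and the half of (1.1) already proved. These cells contribute $O(N^3/W)$.
- If $(a,b)$ is present, then $s_{ab}=1/4+O(N^2/W)$ and $r_{ab}/s_{ab}=(2/W)(1+O(N^2/W))$. It contributes $(f(2/W)-f(0))/4+O(N^2/W)$.

Let $\Gamma'=|f(2/W)-f(0)|$. Either $\Gamma'=O(W^{-1/4})$, or an approximation with error $\min\{1,\Gamma'\}/100$ solves `Index` on $N^2=\Omega(\sqrt W)$ bits. In both cases $\Gamma'=O(W^{-\kappa})$ for some $\kappa\in(0,1]$. Between $2/(W+1)$ and $2/W$, the function $f$ changes by $O(1/W)$. This gives the first half of (1.1), and we take the smaller of the two values of $\kappa$. ∎

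For example, the $\ell_1$ distance, the squared Hellinger distance and the Jensen-Shannon divergence between $r$ and $s$ are all streamable. Among the convex functions $t\ln^a(1+t)$ with $a>0$, only the one with $a=1$ is.

## 5 Conclusions and Open Problems

We determined, up to polylogarithmic factors, the one-pass space needed to approximate the Rényi mutual information of each fixed order to a constant additive error on streams of polynomial length. We also showed that Shannon's mutual information is, up to scaling and bounded terms, the only unbounded streamable $f$-information.

We do not know the exponents for two or more passes, where Theorem 3.2 gives only an upper bound. The lower bound for $\alpha>2$ uses streams whose length grows rapidly as $\alpha$ approaches 2, and the trade-off between space and stream length is open there. We have not tried to optimize the dependence on $\epsilon$. Finally, it would be interesting to find the analogue of $\theta$ for streams of $k$-tuples.
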